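# Anchored Densest Subhypergraph: The Locality Path Has Quasi-Polynomial Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

The anchored densest subhypergraph problem of Huang, Gleich and Veldt looks for a dense set near a seed set, and a locality parameter $\varepsilon$ sets the price of leaving the seeds. We ask how many different answers this parameter can produce. On $n$ vertices, the worst case is $n^{\Theta(\log n)}$. The upper bound holds for the densest subset of any real-valued supermodular function under any modular penalty, although the corresponding problem without the division by $|S|$ can have exponentially many answers. The lower bound holds for weighted graphs with a single seed, and for simple unweighted hypergraphs of polylogarithmic rank, inside any prescribed subinterval of $(0,2)$. Its optimal sets are unique and all have the same size. As a consequence of the upper bound, the whole solution path can be computed, and $\varepsilon$ tuned exactly, in quasi-polynomial time.

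## 1 Introduction

Many methods in data analysis optimize an objective with a free parameter. The right value is seldom known in advance, so the object an analyst works with is the *path* of solutions obtained as the parameter varies. The length of this path decides whether all the answers can be listed and compared. For monotone parametric cuts the solutions are nested and the path is short [8]. For the Lasso it can be exponentially long [15].

Localized dense subgraph discovery has such a parameter. Dai, Qiao and Chang [5] bias the densest subgraph objective toward a seed set $R$ by charging other vertices for their degree. Huang, Gleich and Veldt [12] extend the objective to hypergraphs and multiply the charge by a locality parameter $\varepsilon$. They solve the problem in strongly polynomial time for each fixed $\varepsilon$, and their study of web domains sweeps $\varepsilon$ from $0$ to $1.5$ in search of informative sets. How many sets can such a sweep meet?

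There are two natural guesses. The problem is solved by minimum cuts that depend on $\varepsilon$ and on a density threshold $\beta$. When either parameter is fixed, the cuts are nested in the other, which suggests about $n$ answers. However, the optimal density falls as $\varepsilon$ rises, so some vertices become cheaper while others become more expensive. Parametric cuts without monotonicity can have exponentially many solutions [1, 2], which suggests exponentially many answers.

In this paper we show that both guesses are wrong. We first treat the general densest supermodular subset problem, with negative values allowed, and prove that its path has $O(n^{5\log n})$ pieces (Theorem 1). The bound does not depend on the size of the numbers. It gives a quasi-polynomial algorithm for the entire path (Theorem 2).

We then show that the anchored problem attains this bound, up to the constant in the exponent. There are weighted graphs with one seed in which $n^{(1/4-o(1))\log n}$ sets of equal size are each the unique optimum for some $\varepsilon$ (Theorem 3). So increasing $\varepsilon$ need not shrink the output, and a single vertex can enter and leave it superpolynomially often.

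## 2 Preliminaries and Related Work

Let $\mathcal H=(V,\mathcal E)$ be a hypergraph on $n$ vertices with positive hyperedge weights. We write $e[S]$ for the total weight of the hyperedges inside $S$, $\deg(v)$ for the weighted degree, and $\mathrm{Vol}(S)=\sum_{v\in S}\deg(v)$. The rank is the largest size of a hyperedge. For $c\in\mathbb R^V$, let $c(S)=\sum_{v\in S}c(v)$.

A set function $f$ is *normalized* if $f(\emptyset)=0$. It is *supermodular* if $f(S)+f(T)\le f(S\cap T)+f(S\cup T)$ for all $S,T$, and *submodular* if $-f$ is supermodular. Logarithms have base 2.

### 2.1 The Locality Path

**Problem 1 (Anchored Densest Subhypergraph, ADSH [12]).** Given $\mathcal H$, a seed set $R\subseteq V$ and $\varepsilon\ge0$, find a nonempty $S$ maximizing
$$d_\varepsilon(S)=\frac{e[S]-\varepsilon\,\mathrm{Vol}(S\setminus R)/2}{|S|}.$$

As a function of $\varepsilon$, the optimum is a maximum of finitely many affine functions. A *piece* of such a function is a maximal interval of positive length on which it is affine. The *locality path* is the list of pieces together with their optimal sets.

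An affine function that lies below a piece and touches it at an interior point must coincide with it. This gives the following.

**Observation 1.** A set that is optimal at an interior point of a piece is optimal on the whole piece. In particular, if $N$ different sets are each the unique optimum somewhere, there are at least $N$ pieces.

### 2.2 Related Work

Algorithms for the anchored problem have been improved for a fixed objective [20, 21]. The densest supermodular subset problem was introduced by Chekuri, Quanrud and Torres [4] and extended to functions with negative values in [12]. Harb, Yassin and Chekuri [11] show that it is equivalent to submodular minimization under strongly polynomial reductions. We know of no earlier study of the locality path. The immediate bounds on its length are $2^n$ and, for integer weights, the number of possible slopes, which is at most $n(\mathrm{Vol}(V)+1)$.

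The closest results concern parametric cuts; see [18] for a survey. Carstensen [2] gave networks with capacities affine in one parameter whose minimum cut value has exponentially many pieces. Allman, Lo and McCormick [1] showed that two parameters can make every cut uniquely optimal, even when each parameter is monotone. Their example was recently used to obtain exponentially many breakpoints in contract design over polymatroids [14].

The order $n^{\Theta(\log n)}$ is familiar from parametric shortest paths, where the upper bound is due to Gusfield [10] and the lower bound to Carstensen [3]; see also [7, 17]. We take from those lower bounds the plan of replaying a smaller instance in many short parameter windows. We also use the standard encoding of integer variables by chains of vertices [13, 19].

Gusfield's upper bound splits a path at its midpoint, which has no evident counterpart here. Ours uses the fact that unions and intersections of nearly optimal sets are nearly optimal. Goemans, Gupta and Jaillet [9] used this fact to analyze the discrete Newton method.

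## 3 Parametric Densest Supermodular Subset

Since $e[S]$ is supermodular and the penalty is modular, the locality path is a special case of the following problem.

**Problem 2 (Parametric Densest Supermodular Subset).** Given a normalized supermodular $f:2^V\to\mathbb R$ and $c\in\mathbb R^V$, determine
$$F(t)=\max_{\emptyset\ne S\subseteq V}\frac{f(S)+t\,c(S)}{|S|}\qquad(t\in\mathbb R).$$

This also covers the fractional-volume objective of [12], and vertex-weighted densest subgraphs with a trade-off parameter. It covers the objective $(e[S]-\alpha\,\mathrm{cut}(S))/|S|$ of [16] as well. That objective equals $(1+2\alpha)\,d_\varepsilon(S)$ for $R=\emptyset$ and $\varepsilon=2\alpha/(1+2\alpha)$.

**Theorem 1.** *For every instance of Problem 2, the function $F$ has $O(n^{5\log n})$ pieces.*

Geometrically, any plane parallel to the all-ones vector meets the polyhedron $\{x: x(S)\ge f(S)\ \forall S\}$ in a polygon with quasi-polynomially many edges.

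The intuition is as follows. On a short stretch of the path, vertices enter and leave in groups, and the average of $c$ over each group must be close to the current slope of $F$. A group has only one average, so it cannot also act alone on a stretch with a very different slope. There it must stay fixed or merge with another group. We use this to divide the path into polynomially many stretches, each of which loses a quarter of the groups.

**Runs and blocks.** Number the pieces from left to right and fix an optimal set $S_i$ for piece $i$. The slopes $s_i=c(S_i)/|S_i|$ strictly increase. A *run* $I$ is a set of consecutive pieces, and its *spread* is $\delta(I)=\max_{i\in I}s_i-\min_{i\in I}s_i$.

Discard the vertices that lie in all, or in none, of the sets $S_i$ with $i\in I$. Group the remaining vertices according to which of these sets contain them. The groups are the *blocks* of $I$, and the *mean* of a block $B$ is $\mu(B)=c(B)/|B|$. Two facts follow from the definition:

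- A run with $k$ blocks has at most $2^k$ pieces.
- If $J\subseteq I$ are runs, every block of $J$ is a union of blocks of $I$.

**Lemma 1.** *Let $I$ be a run with at least three pieces and with $k$ blocks. There is a number $\bar s$ between its smallest and largest slopes such that every block $B$ satisfies*
$$|\mu(B)-\bar s|\le 3kn\,\delta(I).$$

*Proof.* Let $t_0$ be the right end of the first piece of $I$, and $t_1$ the left end of the last. Then $\Delta=t_1-t_0>0$. Put $\delta=\delta(I)$ and $\bar s=(F(t_1)-F(t_0))/\Delta$. Define the slack
$$\sigma_t(S)=F(t)|S|-f(S)-t\,c(S).$$
It is submodular in $S$ and nonnegative on every set, including $\emptyset$. Therefore
$$\max\{\sigma_t(X\cap Y),\ \sigma_t(X\cup Y)\}\le\sigma_t(X)+\sigma_t(Y).\tag{1}$$
For $i\in I$, the set $S_i$ is optimal at some point of $[t_0,t_1]$, and the slopes of $F$ on this interval differ from $s_i$ by at most $\delta$. Hence $\sigma_t(S_i)\le n\delta\Delta$ throughout $[t_0,t_1]$.

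Fix a block $B$. Among the sets $S_i$ with $i\in I$, select one that contains $B$ and one that avoids $B$. For each other block $B'$, also select one that contains exactly one of $B$ and $B'$. At most $k+1$ sets are selected. Let $P$ be the intersection of those containing $B$, and $Q$ the union of those avoiding $B$. Then $P\setminus Q=B$.

By (1), both $\sigma_t(P)$ and $\sigma_t(P\cap Q)$ lie in $[0,(k+1)n\delta\Delta]$ for $t\in[t_0,t_1]$. Their difference is
$$F(t)|B|-t\,c(B)-f(P)+f(P\cap Q).$$
Comparing its values at $t_0$ and $t_1$ gives
$$\Delta\,|B|\,|\bar s-\mu(B)|\le2(k+1)n\delta\Delta.$$
A run with three pieces has $k\ge2$, so $2(k+1)\le3k$. ∎

**Lemma 2.** *Let $I$ be a run with at least three pieces and with $k$ blocks. It can be partitioned into one central run, possibly empty, and $O(kn\log n)$ outer runs such that:*

1. *The central run has at most two pieces or at most $k-1$ blocks.*
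2. *Each outer run has at most two pieces or at most $3k/4$ blocks.*

*Proof.* Let $\mu$ be a median of the block means. Thus at most $k/2$ means are strictly above $\mu$, and at most $k/2$ are strictly below it. Put
$$\omega=\max_{i\in I}|s_i-\mu|>0,\qquad \omega_0=\frac{\omega}{8n^3},\qquad\lambda=1+\frac1{3kn}.$$
The central run is $I_0=\{i\in I:|s_i-\mu|\le\omega_0\}$. Group the other pieces by the sign of $s_i-\mu$ and by the integer $j\ge0$ with
$$\omega_0\lambda^j<|s_i-\mu|\le\omega_0\lambda^{j+1}.$$
This gives at most $2\lceil\log_\lambda(8n^3)\rceil=O(kn\log n)$ outer runs.

For part 1, suppose that $I_0$ has at least three pieces and has $k$ blocks. Its blocks are then exactly the blocks of $I$. Since $\delta(I_0)\le2\omega_0$, Lemma 1 gives $|\mu(B)-\mu|\le(6n^2+1)\omega_0$ for each of them. Fix $i_0\in I_0$. Every $S_i$ with $i\in I$ is obtained from $S_{i_0}$ by adding and removing whole blocks, so
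$$|S_i|\,|s_i-\mu|\le|S_{i_0}|\,|s_{i_0}-\mu|+\sum_B|B|\,|\mu(B)-\mu|\le(6n^3+2n)\omega_0<\omega.$$
This contradicts the definition of $\omega$.

For part 2, let $J$ be an outer run with index $j$ and at least three pieces. By symmetry, assume that its slopes exceed $\mu$. Then its slopes exceed $\mu+\omega_0\lambda^j$, its spread is less than $\omega_0\lambda^j/(3kn)$, and it has at most $k$ blocks. By Lemma 1, every block of $J$ has mean strictly above $\mu$.

Consequently, the number $b$ of blocks of $J$ that are also blocks of $I$ is at most $k/2$. Every other block of $J$ contains at least two blocks of $I$. So $J$ has at most $b+(k-b)/2\le3k/4$ blocks. ∎

*Proof of Theorem 1.* Let $N(k)$ be the largest number of pieces in a run with at most $k$ blocks, or $2$ if that is larger. Then $N(0)=N(1)=2$, and for $k\ge2$ Lemma 2 gives
$$N(k)\le N(k-1)+O(kn\log n)\,N(\lfloor3k/4\rfloor).$$
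Expanding the first term repeatedly yields $N(k)\le O(k^2n\log n)\,N(\lfloor3k/4\rfloor)$. With $H=\lceil\log_{4/3}n\rceil$, we obtain
$$N(n)\le2\prod_{j=0}^{H-1}O\big((3/4)^{2j}n^3\log n\big)\le 2\,n^{2H+1}\,O(\log n)^H.$$
The whole path is a run with at most $n$ blocks. Since $2/\log(4/3)<4.82$, the theorem follows. ∎

**The role of the denominator.** Theorem 1 fails if $|S|$ is replaced by an arbitrary positive modular function. Carstensen's networks [2], with one auxiliary vertex per arc, give $f$ and $c$ for which $G(t)=\max_S(f(S)+t\,c(S))$ has $2^{n^{\Omega(1)}}$ pieces in a bounded interval. Add a vertex $o$, heavily penalize each vertex chosen without $o$, and use the denominator $\mathbf 1[o\in S]+\tau|S|$. As $\tau\to0$ the optimal ratio tends to $G$, so it eventually has at least as many pieces.

## 4 A Quasi-Polynomial Algorithm

We combine Theorem 1 with two known procedures.

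- For a fixed $t$, the density improvement algorithm [12, Theorem 2] finds an optimal set using at most $n+1$ submodular minimizations. For ADSH, each of these is a minimum cut.
- The method of Eisner and Severance [6] traces a maximum of affine functions with $N$ pieces on an interval, using $O(N)$ calls to a solver for fixed $t$ [18, Section 3.1]. Apart from the endpoints, it queries only intersections of lines it has already found.

**Theorem 2.** *On any closed bounded interval, all pieces of Problem 2 and an optimal set for each can be computed with $n^{O(\log n)}$ submodular minimizations. For the locality path, $n^{O(\log n)}$ minimum cuts suffice.*

*Proof.* Use the first procedure as the solver in the second, and bound $N$ by Theorem 1. ∎

This also allows exact parameter selection. By (1), the union of all optimal sets at $\varepsilon$ is optimal. Call it $S(\varepsilon)$. It is the largest minimizer of the slack, so it can be found in polynomial time. By Observation 1, it is constant on the interior of each piece.

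Evaluating $S(\varepsilon)$ inside each piece and at its ends therefore lists all its values. We can then choose the best $\varepsilon$ under any efficiently computable score of the output, such as its size or its F1 score against known labels.

## 5 A Lower Bound for Anchored Densest Subhypergraph

We now show that the special form of ADSH does not lead to a shorter path.

**Theorem 3.** *Fix a nonempty open interval $\mathcal I\subseteq(0,2)$. For all large $n$, there is an $n$-vertex instance of Problem 1 in which $n^{(1/4-o(1))\log n}$ sets of the same size are each the unique optimum for some $\varepsilon\in\mathcal I$. The instance can be taken to be either*

1. *a graph with one seed and integer weights of $O(\log^2n)$ bits, or*
2. *an unweighted hypergraph of rank $O(\log^2n)$ with no loops or repeated hyperedges.*

The input in part 1 has polynomial size, so no polynomial-time algorithm can list its path. Counting slopes as in Section 2.2 shows that weights of $\Omega(\log^2n)$ bits are necessary for a path this long.

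We first build a long path for a ratio of functions of integer variables. We then represent each variable by a chain of vertices.

### 5.1 A Recursive Construction

A *chain program* has integer variables $x=(x_1,\dots,x_D)$, where $x_a$ ranges over an interval $[l_a,u_a]$ with $l_a\ge1$. Writing $|x|=\sum_ax_a$, its value is
$$\Phi(t)=\max_x\frac{g(x)+t\,c(x)}{|x|}.$$
Here $c(x)=\sum_ac_a(x_a)$. The function $g$ is a sum of functions of one variable and of functions $\phi$ of two variables whose *mixed differences*
$$\phi(p,q)-\phi(p-1,q)-\phi(p,q-1)+\phi(p-1,q-1)$$
are nonnegative.

To see the idea, take two variables $x,y$ and put $\theta=y-x$. The expression
$$(x+y)\Big(t\theta-\frac{\theta^2}2\Big)=t(y^2-x^2)-\frac{x^3+y^3}2+\frac{x^2y+xy^2}2\tag{2}$$
has the permitted form. It describes $x+y$ vertices of average value $t\theta-\theta^2/2$. When $t$ is near an integer $i$, this average is largest at $\theta=i$, whatever the value of $x$.

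Thus $y$ follows $x$ at distance $i$, while $x$ remains free to take part in a scaled-down copy of another program. Giving every variable such a partner doubles the number of variables and replays the old path once for every $i$.

**Parameters.** Fix $L\ge1$ and set
$$m=2^L,\qquad h=Lm+1,\qquad K=2h-1,\qquad\eta=\frac1{8K^2}.$$
Program $0$ has two variables, both fixed at $h$, and $g=c=0$.

Suppose that program $j<L$ has variables $x_1,\dots,x_D$, with $D=2^{j+1}$, and data $g,c$. Program $j+1$ adds variables $y_1,\dots,y_D$, each with range $[h-(j+1)m,\ h+(j+1)m]$. With $\theta_a=(-1)^a(y_a-x_a)$, its data are
$$c'(x,y)=\sum_a(x_a+y_a)\theta_a+\eta\,c(x),$$
$$g'(x,y)=-\frac12\sum_a(x_a+y_a)\theta_a^2-\eta\sum_a\theta_a\,c_a(x_a)+\eta^2g(x).$$
All variables lie in $[1,K]$. The alternating signs ensure that $|y|=|x|$ whenever all the $\theta_a$ are equal. Let $\Phi_j$ be the value of program $j$.

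**Lemma 3.** *Each of these programs is a chain program with $|c_a|\le2K^2$ for all $a$.*

*Proof.* We use induction. Since $(x_a+y_a)\theta_a=(-1)^a(y_a^2-x_a^2)$, the function $c'$ is a sum of one-variable terms, each of absolute value at most $K^2+2\eta K^2\le2K^2$.

The only new two-variable terms of $g'$ involve the pairs $(x_a,y_a)$. By (2), the mixed difference of such a term at $(p,q)$ is
$$p+q-1-\eta(-1)^a\big(c_a(p)-c_a(p-1)\big)\ge1-4\eta K^2>0.\qquad∎$$

**Lemma 4.** *Let $j<L$, let $i$ be an integer with $|i|\le m$, and let $|u|\le m+1$. Then*
$$\Phi_{j+1}(i+\eta u)=\frac{i^2}2+\eta iu+\frac{\eta^2}2\Phi_j(u).\tag{3}$$
*The maximizers at $i+\eta u$ are exactly the pairs $(x,y)$ in which $x$ maximizes program $j$ at $u$ and $y_a=x_a+(-1)^ai$ for all $a$.*

*Proof.* We use induction on $j$. We have $\Phi_j(0)=0$, by definition if $j=0$ and by the previous case of (3) otherwise. Every variable is at least $1$, so Lemma 3 bounds the slopes of $\Phi_j$ by $2K^2$ in absolute value. Hence $|\Phi_j(u)|\le2K^3$.

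Let $t=i+\eta u$, let $\beta$ be the right side of (3), and put $\xi_a=\theta_a-i$. Since $D$ is even, $|y|-|x|=\sum_a(-1)^a\xi_a$. Expanding the definitions gives
$$
\begin{aligned}
g'(x,y)+t\,c'(x,y)-\beta(|x|+|y|)
={}&\sum_a\Big(-\frac{x_a+y_a}2\,\xi_a^2+\eta E_a\xi_a\Big)\\
&+\eta^2\big(g(x)+u\,c(x)-\Phi_j(u)|x|\big),
\end{aligned}\tag{4}
$$
where
$$E_a=u(x_a+y_a)-c_a(x_a)-(-1)^a\,\frac{\eta\,\Phi_j(u)}2.$$

We have $|E_a|\le2K^2+2K^2+\eta K^3\le5K^2$. The $a$-th summand in (4) is therefore at most $-\xi_a^2+\frac58|\xi_a|$. As $\xi_a$ is an integer, the summand is zero if $\xi_a=0$ and negative otherwise. The last term of (4) is nonpositive, and it is zero exactly when $x$ is a maximizer at $u$.

Finally, every $x_a$ lies in $[h-jm,h+jm]$, so $x_a+(-1)^ai$ lies in the range of $y_a$. Thus the maximum of (4) is zero, and it is attained exactly at the stated pairs. ∎

Let $\mathcal T_0=\{0\}$ and $\mathcal T_{j+1}=\{i+\eta u: i\in\mathbb Z,\ |i|\le m,\ u\in\mathcal T_j\}$. These sets lie in $[-m-1,m+1]$. In Lemma 4, the pair $(x,y)$ determines both $x$ and $i$, and $|x|+|y|=2|x|$. Induction gives the following.

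**Observation 2.** Program $L$ has a unique maximizer at each $t\in\mathcal T_L$. These are $(2m+1)^L$ distinct vectors, all with $|x|=2^{L+1}h$.

### 5.2 From Chain Programs to Anchored Instances

ADSH has no free vertex weights, and its penalty is tied to the degrees. The next lemma shows that it can still reproduce program $L$. Appendix A contains the proof.

Choose rationals $\varepsilon_0$ and $\kappa>0$ with $[\varepsilon_0-\kappa,\varepsilon_0+\kappa]\subset\mathcal I$, and put $\zeta=\kappa/(m+1)$. Constants in asymptotic notation may depend on $\varepsilon_0$ and $\kappa$.

**Lemma 5.** *For large $L$, there is an instance of Problem 1 with at most $2^{L+1}K+1$ vertices, and an injection $x\mapsto S(x)$ with $|S(x)|=|x|$, such that the following holds. For $|t|\le m+1$ and $\varepsilon=\varepsilon_0-\zeta t$, the optimum is positive, and the optimal sets are exactly the $S(x)$ for which $x$ maximizes program $L$ at $t$.*

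*The instance can be a graph with one seed and integer weights at most $2^{O(L^2)}$. It can also be an unweighted hypergraph of rank $O(L^2)$ with no loops or repeated hyperedges.*

*Proof of Theorem 3.* Take the largest $L$ with $2^{L+1}K+1\le n$. Since $K=2L\cdot2^L+1$, we have $L=(1/2-o(1))\log n$. Pad the instance of Lemma 5 with isolated vertices. No optimal set contains one, because the optimum is positive. Observation 2 now gives
$$(2m+1)^L\ge2^{L^2}=n^{(1/4-o(1))\log n}$$
uniquely optimal sets of the same size. ∎

## 6 Conclusion

The locality path of the anchored densest subhypergraph problem has $n^{\Theta(\log n)}$ pieces in the worst case, and the same holds for general supermodular functions. The constant in the exponent lies between $1/4$ and $5$, and we have not determined it. For unweighted graphs the path has polynomial length, and finding the correct polynomial is a separate open question.

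## A Proof of Lemma 5

Let $\rho$ be the number of seeds, where $1\le\rho\le h$. For the graph we take $\rho=1$. For the hypergraph we choose $\rho$ below. All bounds are uniform in $\rho$ and in $|t|\le m+1$.

**Encoding the variables.** Let $U$ consist of the vertices $(a,p)$ with $l_a<p\le u_a$, together with a set $M$ of $\sum_al_a-\rho$ further vertices. The two fixed variables give $\sum_al_a\ge2h$, so $|M|\ge\rho$. Fix $o\in M$ and put
$$T(x)=M\cup\{(a,p):l_a<p\le x_a\}.$$
Then $|T(x)|+\rho=|x|$.

A function of $x_a$ equals its value at $l_a$ plus the sum of its first differences over $l_a<p\le x_a$. A function of $(x_a,x_b)$ equals a sum of one-variable functions plus the sum of its mixed differences over $l_a<p\le x_a$ and $l_b<q\le x_b$.

Assign the constants to $o$, the first differences to the vertices $(a,p)$, and the mixed differences to the edges $\{(a,p),(b,q)\}$. This gives a graph on $U$ with nonnegative edge weights, whose induced weights and degrees we denote by $e_0$ and $\deg_0$. It also gives vectors $w,\gamma\in\mathbb R^U$ with
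$$e_0[T(x)]+w(T(x))=g(x),\qquad\gamma(T(x))=c(x).$$

To impose an implication $v\Rightarrow v'$, add $Z$ to the weight of the edge $\{v,v'\}$ and subtract $Z$ from $w(v)$. A set loses $Z$ if it contains $v$ but not $v'$, and is otherwise unaffected. Impose

- $(a,p)\Rightarrow(a,p-1)$ whenever $p>l_a+1$;
- $v\Rightarrow o$ for every $v\in U\setminus\{o\}$;
- $o\Rightarrow v$ for every $v\in M\setminus\{o\}$.

The nonempty sets that violate no implication are exactly the $T(x)$. From now on, $e_0$, $\deg_0$ and $w$ include these changes. For a sufficiently large integer $Z$,
$$\Phi_L(t)=\max_{\emptyset\ne T\subseteq U}\frac{e_0[T]+w(T)+t\,\gamma(T)}{|T|+\rho},\tag{5}$$
and the maximizers are exactly the $T(x)$ with $x$ optimal at $t$. The program has at most $K$ variables and all its terms have magnitude $K^{O(1)}$, so $Z=K^{O(1)}$ suffices.

**Setting the degrees.** Put $\nu(v)=2$ for $\rho$ of the vertices of $M$, and $\nu(v)=1$ on the rest of $U$. Then $\nu(T)\le|T|+\rho$ for all $T\subseteq U$, with equality if $M\subseteq T$.

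Add two vertices $r$ and $z$. Join each $v\in U$ to $r$ by an edge of weight
$$\alpha(v)=\nu(v)(2C-J)+w(v)+\varepsilon_0\gamma(v)/\zeta,$$
and to $z$ by an edge of weight
$$\nu(v)J-w(v)+(2-\varepsilon_0)\gamma(v)/\zeta-\deg_0(v).$$
First choose an integer $J=K^{O(1)}$ that makes the weights at $z$ positive. The integer $C$ is chosen afterwards. Call a quantity *small* if its absolute value has a bound $K^{O(1)}$ that does not depend on $C$. Every edge not incident to $r$ has small weight.

The total degree of $v\in U$ is $\deg(v)=2\nu(v)C+2\gamma(v)/\zeta$. For $\varepsilon=\varepsilon_0-\zeta t$ and $A=(2-\varepsilon)C-J$, it follows that
$$\alpha(v)-\varepsilon\deg(v)/2=\nu(v)A+w(v)+t\,\gamma(v).\tag{6}$$

Every requirement on $C$ below, including $\alpha(v)>0$ and $A>0$, holds once $\min\{\varepsilon,2-\varepsilon\}\,C$ exceeds a small quantity. Since $\varepsilon$ stays in a fixed closed subinterval of $(0,2)$, we can take $C=K^{O(1)}$.

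A fixed integer multiple of $\eta^{-2L}$ is a common denominator of all the weights. Multiplying by it preserves the optimal sets and gives integer weights at most $K^{O(L)}=2^{O(L^2)}$. For the graph instance, take $R=\{r\}$ and omit edges of weight zero.

**Removing the weights.** For the hypergraph instance, choose $\rho=O(L^2)$ such that $2^\rho$ exceeds the bound on the integer weights. Then $\rho\le h$ for large $L$. Replace $r$ by a seed set $R$ of size $\rho$.

Replace each edge $e$ of integer weight $W$ by the $W$ hyperedges $(e\setminus\{r\})\cup P$, where $P$ ranges over the $W$ largest subsets of $R$, with ties broken arbitrarily. These hyperedges are all distinct and have between $2$ and $\rho+2$ vertices. The degrees outside $R$ are unchanged, as is the induced weight of any set containing all the seeds.

The chosen family of sets $P$ is closed under supersets, so each seed belongs to at least half of its members. A set that misses a seed therefore contains at most half of the hyperedges replacing any one edge.

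**Identifying the optimal sets.** We treat both instances together, measuring weights in the units used before scaling. Let $Y=A+\Phi_L(t)$. This is $(2-\varepsilon)C$ plus a small quantity, so it is positive. Consider a nonempty set $S$.

*Case 1: $z\notin S$ and $R\subseteq S$.* Put $T=S\setminus R$. If $T=\emptyset$, then $d_\varepsilon(S)=0<Y$. Otherwise, (5) and (6) give
$$d_\varepsilon(S)=\frac{A\,\nu(T)+e_0[T]+w(T)+t\,\gamma(T)}{|T|+\rho}\le Y.$$
Equality holds exactly when $T=T(x)$ for a maximizer $x$ at $t$.

*Case 2: $z\notin S$ and $R\not\subseteq S$.* Each $v\in S\cap U$ gains at most $\alpha(v)/2$ from its edge to $r$, or from the hyperedges replacing that edge. The quantity $\alpha(v)/2-\varepsilon\deg(v)/2$ is $\nu(v)(1-\varepsilon)C$ plus a small quantity, and all other edges have small total weight. Hence $d_\varepsilon(S)$ is at most $2\max\{0,1-\varepsilon\}\,C$ plus a small quantity. Since
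$$(2-\varepsilon)-2\max\{0,1-\varepsilon\}=\min\{\varepsilon,2-\varepsilon\},$$
we have $d_\varepsilon(S)<Y$.

*Case 3: $z\in S$.* By the first two cases, the numerator of the objective at $S\setminus\{z\}$ is at most $Y(|S|-1)$. This also holds if $S=\{z\}$. Adding $z$ increases the numerator by at most $\deg(z)$, which is small and hence less than $Y$. So $d_\varepsilon(S)<Y$.

The optimum is therefore $Y>0$, and the optimal sets are exactly the sets $S(x)=R\cup T(x)$ with $x$ a maximizer at $t$. We have $|S(x)|=|x|$, and the number of vertices is $\sum_au_a+1\le2^{L+1}K+1$. ∎
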